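# A Sensitivity Inequality for Causal Models with Hidden Variables: Predicting Random Joint Interventions under Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

We derive an inequality that limits how a mean outcome can vary across interventions in an acyclic causal model with hidden variables. Suppose that each of $n$ discrete variables is intervened on independently with probability at most $p$, and that single-variable inverse propensities have mean at most $\Lambda$ in every experiment. Then the mean of an outcome in $[-1,1]$, viewed as a function of the intervention, has total influence at most $4\Lambda\ln(18n)/\ln(1/p)$. Nothing else is assumed about the graph, the confounding or the mechanisms. As a consequence, the effect of a new intervention drawn from the same design can be predicted in mean square. For fixed $\Lambda$, accuracy and number of intervention values, polynomially many experimental units suffice when $p\le n^{-c}$, and $n^{O(\log n)}$ suffice when $p$ is constant. We also give lower bounds, and we show that equality constraints alone do not permit such prediction.

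## 1 Introduction

A causal Bayesian network specifies a distribution $P_t(v)$ for every intervention that fixes a set $T$ of variables at values $t$ [Pearl, 2000]. With $n$ variables there are exponentially many interventions, and few of them can be carried out. It is therefore important to know what the experiments that were performed say about those that were not.

Any answer must rest on constraints that connect different experiments. Equality constraints are the basis of the theory of exact identification [Tian and Pearl, 2002, Lee *et al.*, 2019]. They say very little when the graph is dense and the confounding is unrestricted. [Kang and Tian, 2006] found inclusion–exclusion inequalities that hold in every graph, and proposed using them to test models and to bound the effects of untried interventions. [Tian *et al.*, 2006] showed that these inequalities complete the characterization of interventional distributions when the graph is unknown. However, an inequality of order $r$ involves $2^r$ experiments. These results do not tell us whether a feasible number of experiments can be informative about a large system.

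Later work on predicting untried interventions has added structure to the model. [Acharya *et al.*, 2018] learn all interventional distributions in total variation when the graph is known and has bounded in-degree and bounded c-components. Other approaches assume additive noise [Saengkyongam and Silva, 2020], an additive outcome [Kekić *et al.*, 2025], a known factorization [Bravo-Hermsdorff *et al.*, 2023], or sparse interactions [Agarwal *et al.*, 2023]. The closest setting to ours is that of [Shyamal *et al.*, 2025], in which each unit receives a random combination of treatments. They assume that all interactions above a given order vanish. This is a form of the effect hierarchy principle, an empirical rule of factorial design [Wu and Hamada, 2000].

In this paper, we show that an approximate effect hierarchy holds in every acyclic causal model that satisfies *overlap*. Overlap requires that the value to which a variable is set could also have occurred naturally, given the observed past. It is a quantitative form of the positivity condition of [Robins, 1986]. It involves only observable distributions, and it allows the complete graph with a hidden cause of all the variables. The main result, Theorem 1, is

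$$\sum_{A}|A|\,\|g_A\|^2\;\le\;\frac{4\Lambda\ln(18n)}{\ln(1/p)}. \tag{1}$$

Here $g_A$ is the interaction effect of the set $A$ of variables on an outcome in $[-1,1]$, each variable is targeted independently with probability at most $p$, and $\Lambda$ measures overlap.

It follows that a low-order regression predicts the effect of a new random intervention. The table gives the number of units that suffices for mean squared error $\varepsilon\le 1/2$, with a bounded number of intervention values per variable (Theorem 3). The assumptions are defined in Sections 2 and 3.2.

| Assumption | Design | Units |
|---|---|---|
| overlap $\Lambda$ | $p\le n^{-c}$, $0<c\le1$ | $n^{O(\Lambda/(c\varepsilon))}$ |
| overlap $\Lambda$ | $p\le 1/2$ | $n^{O(\Lambda\log n/\varepsilon)}$ |
| $\delta$-positivity | $np^2\le\delta\varepsilon/200$ | $n^{O(\log(1/\varepsilon)/\delta)}$ |
| strong $\delta$-positivity | $p\le1/2$ | $n^{O(\log(1/\varepsilon)/\delta)}$ |

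For example, the first row covers experiments with about $n^{0.99}$ simultaneous targets.

For fixed $\Lambda\ge10$, with $p\le1/2$ and $pn\to\infty$, inequality (1) is sharp up to a constant factor. So is the exponent in the third row, for small fixed $\delta$ and $\varepsilon$ and $pn\to\infty$. We also show that the inequality constraints are responsible for these results. With only the equality constraints and the inequalities of bounded order, prediction to a small constant error can require exponentially many experiments in $pn$.

Our guarantees concern mean outcomes, averaged over the design that produced the data. They do not cover every intervention, and they do not extrapolate from small experiments to larger ones.

## 2 Causal Models and Random Interventions

Consider a semi-Markovian model with observed variables $V_1,\ldots,V_n$, listed in a topological order and having finite domains $Dm(V_i)$. Let $U$ collect all the hidden variables and the noise of all the mechanisms. The model can then be written as

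$$V_i=f_i(V_{<i},U),\qquad Y=f_Y(V,U), \tag{2}$$

where $V_{<i}=(V_1,\ldots,V_{i-1})$ and $Y\in[-1,1]$ is an outcome. For instance, $Y$ may be the indicator of any event about $V$. The functions and the distribution of $U$ are arbitrary. Variables that are never manipulated can be removed from the list by substituting their mechanisms.

Let $D_i\subseteq Dm(V_i)$ be the values to which $V_i$ may be set, with $1\le|D_i|\le d$. An *assignment* is a vector $z$ with $z_i\in D_i\cup\{*\}$, where $*$ means that $V_i$ is left alone. Under $z$ the variables are generated by

$$B_i(z)=f_i(V_{<i}(z),U),\qquad V_i(z)=\begin{cases}B_i(z)&z_i=*,\\ z_i&z_i\ne *,\end{cases} \tag{3}$$

and $Y(z)=f_Y(V(z),U)$. The variable $B_i(z)$ is the *natural value* of $V_i$ [Richardson and Robins, 2013]. It is observed only when $z_i=*$. The *response function* is

$$g(z)=E[Y(z)]. \tag{4}$$

The *propensity* of a value $b$ is

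$$\pi_i(b\mid z,v_{<i})=P\big(B_i(z)=b\mid V_{<i}(z)=v_{<i}\big). \tag{5}$$

It depends on $z$ only through $z_{<i}$. It equals the observable quantity $P_t(b\mid v_{<i})$, where $t$ follows $z$ before $V_i$ and leaves the other variables alone.

**Definition 1** *A model has* overlap $\Lambda$ *if $E[1/\pi_i(b\mid z,V_{<i}(z))]\le\Lambda$ for all $z$, $i$ and $b\in D_i$. It is* $\delta$-positive *if $\pi_i(b\mid z,v_{<i})\ge\delta$ for all $z$, $i$, $b\in D_i$ and all histories $v_{<i}$ of positive probability under $z$.*

A $\delta$-positive model has overlap $1/\delta$. Both conditions concern one variable at a time. The natural probability of an entire joint intervention may be exponentially small.

A *design of rate $p<1$* is a random assignment $Z$, independent of $U$, whose coordinates are independent and satisfy $p_i=P(Z_i\ne*)\le p$. We write $\mu_i(b)=P(Z_i=b)$, and assume it is positive for $b\in D_i$. In the *knockout design*, all variables are binary, $D_i=\{0\}$ and $p_i=p$.

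For a function $h$ of the assignment, let $\|h\|^2=E[h(Z)^2]$. For each $i$, choose functions $\phi_{i0}=1,\phi_{i1},\ldots,\phi_{i|D_i|}$ of $z_i$ that are orthonormal under the design. The products $\chi_a(z)=\prod_i\phi_{ia_i}(z_i)$ form an orthonormal basis. The *interaction* $h_A$ is the part of the expansion of $h$ with $\{i:a_i\ne0\}=A$. This is the usual analysis of variance decomposition, and it satisfies [O'Donnell, 2014, Chapter 8]

$$\mathrm{Inf}(h):=\sum_A|A|\,\|h_A\|^2=\sum_iE[\mathrm{Var}_i\,h], \tag{6}$$

where $\mathrm{Var}_i$ is the variance over $Z_i$ with the other coordinates fixed. The quantity $\mathrm{Inf}(h)$ is called the *total influence*, or average sensitivity. We also write

$$\mathrm{Tail}_k(h)=\sum_{|A|>k}\|h_A\|^2\le\frac{\mathrm{Inf}(h)}{k+1}. \tag{7}$$

Without overlap, the response function is unrestricted. If every natural value equals 1, then in the knockout design $V$ reveals $z$, and any $g$ with values in $[-1,1]$ can occur.

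## 3 Constraints on the Response Function

For $S\subseteq V$, the interventional probability $P_{v\setminus s}(v)$ is the probability that $f_i(v_{<i},U)=v_i$ for all $V_i\in S$. The inequalities of [Kang and Tian, 2006, Lemma 4] state that, for disjoint sets $S$ and $W$,

$$\sum_{S'\subseteq W}(-1)^{|S'|}P_{v\setminus(s\cup s')}(v)\ge0. \tag{8}$$

We call $|W|$ the *order* of the inequality. The sum is the probability that the mechanisms in $S$ agree with $v$ and those in $W$ disagree.

The reason behind (8) is that setting a variable to its natural value changes nothing. A unit therefore responds only to the interventions that actually override it. We show that, under overlap, this forces $g$ to be smooth. The difficulty is that the natural values of the targeted variables are unobserved. They may be strongly dependent, and they may react to earlier interventions.

### 3.1 The Sensitivity Inequality

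Assume overlap $\Lambda$. For fixed $z$, the variables in (3) are functions of $U$. We regard them as vectors in $L^2(U)$, with $\langle X,X'\rangle=E[XX']$. For $b\in D_i$, define

$$\xi_{ib}(z)=1-\frac{\mathbf 1\{B_i(z)=b\}}{\pi_i(b\mid z,V_{<i}(z))},\qquad c_{ib}(z)=\langle\xi_{ib}(z),Y(z)\rangle. \tag{9}$$

The vector $\xi_{ib}(z)$ depends on $z$ only through $z_{<i}$. Let $z^{i\to b}$ denote $z$ with its $i$th coordinate replaced by $b$.

**Lemma 1** *For every assignment $z$ the following hold.*

(i) $\langle\xi_{ib}(z),\xi_{ib}(z)\rangle\le\Lambda$.

(ii) *If $i<j$ and $z_i=*$, then $\langle\xi_{ib}(z),\xi_{jb'}(z)\rangle=0$ for all $b$ and $b'$.*

(iii) $g(z^{i\to b})-g(z^{i\to*})=c_{ib}(z^{i\to b})-c_{ib}(z^{i\to*})$.

**Proof:** Given $V_{<i}(z)$, the variable $\xi_{ib}(z)$ has mean zero and variance $1/\pi_i-1$. This gives (i).

If $z_i=*$, then $B_i(z)=V_i(z)$, so $\xi_{ib}(z)$ is a function of $V_{<j}(z)$. Conditioning on $V_{<j}(z)$ gives (ii).

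For (iii), note that $1-\xi_{ib}(z)$ vanishes unless $B_i(z)=b$. On that event, the assignments $z^{i\to b}$ and $z^{i\to*}$ produce the same $V$ and the same $Y$. Hence

$$\big(1-\xi_{ib}(z)\big)\big(Y(z^{i\to b})-Y(z^{i\to*})\big)=0. \tag{10}$$

Take expectations, and recall that $\xi_{ib}(z)$ does not depend on $z_i$. ■

By (iii), it suffices to bound sums of squares of the $c_{ib}$. For the variables that are left alone, this is Bessel's inequality, by (i) and (ii). The vectors of the targeted variables need not be orthogonal. However, each vector is determined before the design decides whether its variable is targeted. The targeted vectors are therefore a random sample of the whole sequence, and we can compare them with the rest.

Define operators on $L^2(U)$ by

$$M_{ib}(z)X=\Lambda^{-1}\langle\xi_{ib}(z),X\rangle\,\xi_{ib}(z),\qquad \bar M_i(z)=\sum_{b\in D_i}\frac{\mu_i(b)}{p_i}M_{ib}(z), \tag{11}$$

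$$F(z)=\sum_{i:\,z_i\ne*}M_{iz_i}(z),\qquad F_0(z)=\sum_{i:\,z_i=*}\bar M_i(z). \tag{12}$$

There are finitely many vectors $\xi_{ib}(z)$. We may therefore treat these operators as symmetric matrices on one finite-dimensional subspace that contains all of the vectors. We write $\preceq$ for the semidefinite order.

**Lemma 2** *We have $F_0(z)\preceq\mathrm{Id}$ for every $z$, and*

$$E\,\|F(Z)\|_{\rm op}\le\frac{2+2\ln(2n+2)}{\ln(1/p)}. \tag{13}$$

The proof uses the trace exponential method of [Ahlswede and Winter, 2002]. The function $e^x-1-x$ removes the dependence on the dimension, as in [Minsker, 2017].

**Proof:** By Lemma 1(i), each $M_{ib}$ and each $\bar M_i$ is positive semidefinite with trace at most 1. By Lemma 1(ii), the terms of $F_0(z)$ have mutually orthogonal ranges. Thus $F_0(z)\preceq\mathrm{Id}$ and $\mathrm{tr}\,F_0(z)\le n$.

Let $\theta=\frac12\ln(1/p)$. Put $X_i=\theta M_{iZ_i}(Z)$ if $Z_i\ne*$, and $X_i=-\bar M_i(Z)$ otherwise. Their sum is $X=\theta F(Z)-F_0(Z)$.

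For $0\preceq M\preceq\mathrm{Id}$ and real $s$, convexity gives $e^{sM}\preceq\mathrm{Id}+(e^s-1)M$. The matrices $M_{ib}(Z)$ are determined by $Z_{<i}$, so

$$E[e^{X_i}\mid Z_{<i}]\preceq\mathrm{Id}+\big[p_i(e^\theta-1)-(1-p_i)(1-e^{-1})\big]\bar M_i(Z)\preceq\mathrm{Id}. \tag{14}$$

The last step holds because $p_i(e^\theta-1)\le\sqrt p-p\le(1-p)/2$ and $1-e^{-1}>1/2$.

The Golden–Thompson inequality states that $\mathrm{tr}\,e^{M+M'}\le\mathrm{tr}(e^Me^{M'})$ for symmetric $M$ and $M'$. With (14), it gives

$$E\,\mathrm{tr}\,e^{X_1+\cdots+X_i}\le E\,\mathrm{tr}\,e^{X_1+\cdots+X_{i-1}}. \tag{15}$$

Hence $E\,\mathrm{tr}(e^X-\mathrm{Id})\le0$.

Let $\lambda$ be the largest eigenvalue of $X$, and let $\varphi(x)=e^x-1-x$. Since $\varphi$ is convex and nonnegative,

$$\varphi(E\lambda)\le E\varphi(\lambda)\le E\,\mathrm{tr}\,\varphi(X)\le-E\,\mathrm{tr}\,X\le E\,\mathrm{tr}\,F_0(Z)\le n. \tag{16}$$

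As $\varphi(x)\ge e^x/2-1$, we obtain $E\lambda\le\ln(2n+2)$. Finally, $\theta F(Z)=X+F_0(Z)\preceq(\lambda+1)\mathrm{Id}$, which gives (13). ■

**Theorem 1** *In every model with overlap $\Lambda$, and for every design of rate $p$,*

$$\mathrm{Inf}(g)\le K:=\frac{4\Lambda\ln(18n)}{\ln(1/p)}. \tag{17}$$

**Proof:** A variance is at most the mean squared distance from any constant. By (6) and Lemma 1(iii),

$$\begin{aligned}\mathrm{Inf}(g)&\le\sum_{i,b}\mu_i(b)\,E\big(g(Z^{i\to b})-g(Z^{i\to*})\big)^2\\&\le2\sum_{i,b}\mu_i(b)\,E\,c_{ib}(Z^{i\to b})^2+2\sum_{i,b}\mu_i(b)\,E\,c_{ib}(Z^{i\to*})^2.\end{aligned} \tag{18}$$

Since $Z_i$ is independent of the other coordinates, the first sum in the last line equals

$$E\sum_{i:\,Z_i\ne*}c_{iZ_i}(Z)^2=\Lambda\,E\langle Y(Z),F(Z)Y(Z)\rangle\le\Lambda\,E\|F(Z)\|_{\rm op}. \tag{19}$$

In the same way, the second sum equals

$$E\sum_{i:\,Z_i=*}\frac{p_i}{1-p_i}\sum_b\frac{\mu_i(b)}{p_i}c_{ib}(Z)^2\le\frac{\Lambda p}{1-p}\,E\langle Y(Z),F_0(Z)Y(Z)\rangle\le\frac{\Lambda}{\ln(1/p)}, \tag{20}$$

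where we used $F_0\preceq\mathrm{Id}$ and $\ln(1/p)\le(1-p)/p$. By (13), the total is at most $\Lambda(6+4\ln(2n+2))/\ln(1/p)$. The result follows because $e^{3/2}(2n+2)\le18n$. ■

Both $g$ and the smallest valid $\Lambda$ are computed from interventional distributions. Thus (17) is a constraint on observable quantities, valid for every acyclic graph and any numbers of states. For example, with $n=20{,}000$ variables and $p=0.005$, an experiment can have about 100 targets, and $K<10\Lambda$.

### 3.2 Exponential Decay of Interactions

Theorem 1 gives $\mathrm{Tail}_k(g)\le K/(k+1)$. In two cases we can show much faster decay.

Let $\Delta_i(z)=\mathbf 1\{V_i(z)\ne B_i(z)\}$ indicate that $V_i$ is overridden, and let $O_i(z)=(V_i(z),\Delta_i(z))$. A *record* of length $j$ is a sequence $o=((v_1,\Delta_1),\ldots,(v_j,\Delta_j))$. It determines the set of hidden states

$$\mathcal U_o=\big\{u:\ \mathbf 1\{f_i(v_{<i},u)\ne v_i\}=\Delta_i\ \text{ for all } i\le j\big\}. \tag{21}$$

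The probability of $\mathcal U_o$ is the sum in (8), with $W$ the overridden variables among the first $j$ and $S$ the others. When it is positive, define

$$\tilde\pi_{j+1}(b\mid o)=P\big(f_{j+1}(v_1,\ldots,v_j,U)=b\mid U\in\mathcal U_o\big). \tag{22}$$

This is a ratio of two sums of the form (8).

**Definition 2** *A model is* strongly $\delta$-positive *if $\tilde\pi_i(b\mid o)\ge\delta$ for all $i$, all $b\in D_i$ and all records $o$ for which it is defined.*

Strong positivity implies positivity, because $\pi_i$ is an average of $\tilde\pi_i$. It holds whenever each mechanism of the causal Bayesian network gives every $b\in D_i$ probability at least $\delta$, for all values of its observed and hidden parents.

Fix $0<\alpha\le1$. Call a record $o$ of length $i-1$ *bad* if $\tilde\pi_i(b\mid o)<\alpha$ for some $b\in D_i$. The *modified process* follows (3), except that it treats $z_i$ as $*$ whenever its record so far is bad. Let $g'$ be its response function.

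**Lemma 3** *In every model and for every design of rate $p$, with $\eta=1-(1-p)\alpha$,*

$$\sum_A\eta^{-|A|}\|g'_A\|^2\le1. \tag{23}$$

The proof is in the Appendix. When the natural values are independent of each other and of the past, (23) is the familiar smoothing property of product noise. In general, a unit acts like a randomized algorithm that reads part of $z$. We follow [Schramm and Steif, 2010] in conditioning on what has been read.

**Theorem 2** *Consider a design of rate $p$.*

(i) *If the model is strongly $\delta$-positive, then $\mathrm{Tail}_k(g)\le(1-(1-p)\delta)^{k+1}$.*

(ii) *If the model is $\delta$-positive and $p\le1/2$, then*

$$\mathrm{Tail}_k(g)\le2(1-\delta/8)^{k+1}+48np^2/\delta. \tag{24}$$

**Proof:** For (i), take $\alpha=\delta$. No record is bad, so $g'=g$ and Lemma 3 applies.

For (ii), take $\alpha=\delta/4$. We show that the original process rarely meets an intervention at a bad record.

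Fix $z$ and an index $i$ with $z_i=*$. Given $(V_{<i},\Delta_{<i})$, the variable $V_i$ has distribution $\tilde\pi_i$. Given only $V_{<i}$, it has distribution $\pi_i$. At a bad record,

$$\mathrm{KL}(\tilde\pi_i\,\|\,\pi_i)\ge\sum_b\Big(\sqrt{\tilde\pi_i(b)}-\sqrt{\pi_i(b)}\Big)^2\ge\delta/4. \tag{25}$$

The mean of this divergence is the conditional mutual information $I(V_i;\Delta_{<i}\mid V_{<i})$, which is at most $I(V_i;\Delta\mid V_{<i})$. By the chain rule,

$$\frac\delta4\sum_{i:\,z_i=*}P\big(O_{<i}(z)\text{ is bad}\big)\le I(V;\Delta)\le H(\Delta)\le|\{i:z_i\ne*\}|\ln2. \tag{26}$$

The last step holds because $\Delta_i=0$ whenever $z_i=*$.

Now let $\beta_i=P(O_{<i}(Z)\text{ is bad})$. This event is independent of $Z_i$, and $P(Z_i=*)\ge1/2$. Averaging (26) over $Z$ gives $\sum_i\beta_i\le(8\ln2)np/\delta\le6np/\delta$.

The original and modified processes coincide unless, for some $i$, the record $O_{<i}(Z)$ is bad and $Z_i\ne*$. This has probability at most $p\sum_i\beta_i\le6np^2/\delta$. Since outcomes differ by at most 2, we get $\|g-g'\|^2\le24np^2/\delta$. Finally,

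$$\mathrm{Tail}_k(g)\le2\,\mathrm{Tail}_k(g')+2\|g-g'\|^2,$$

and Lemma 3 applies with $\eta\le1-\delta/8$. ■

## 4 Inference from a Subset of Interventions

Suppose that each unit receives one random assignment and that only its outcome is measured. Figure 1 gives a procedure for predicting the effects of other assignments. It is the low-degree algorithm of [Linial *et al.*, 1993]. It needs neither the graph, the topological order, nor estimates of the propensities.

> **procedure Predict**$(k,N)$
>
> **INPUT:** a design, an order $k$, a number of units $N$
>
> **OUTPUT:** an estimate $\hat g$ of the response function
>
> **Step 1:** Draw $Z^1,\ldots,Z^N$ independently from the design. Apply each $Z^j$ to a new unit and measure its outcome $Y^j$.
>
> **Step 2:** For each index $a$ with at most $k$ nonzero entries, compute $\hat\gamma_a=\frac1N\sum_jY^j\chi_a(Z^j)$. Return $\hat g=\sum_a\hat\gamma_a\chi_a$.

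Figure 1: A Procedure for Predicting the Effects of Joint Interventions

**Theorem 3** *Let $0<\varepsilon<1$, consider a design of rate $p$, and choose $k$ in any of the following ways.*

(i) *If the model has overlap $\Lambda$, let $k=\lfloor2K/\varepsilon\rfloor$, with $K$ as in (17).*

(ii) *If it is $\delta$-positive and $np^2\le\delta\varepsilon/200$, let $k=\lfloor(8/\delta)\ln(8/\varepsilon)\rfloor$.*

(iii) *If it is strongly $\delta$-positive, let $k=\lfloor\ln(2/\varepsilon)/((1-p)\delta)\rfloor$.*

*Then, with $N=\lceil2(nd+1)^k/\varepsilon\rceil$ units,* **Predict** *achieves $E\|\hat g-g\|^2\le\varepsilon$. It uses a number of arithmetic operations polynomial in $N$, $n$ and $d$.*

**Proof:** The procedure estimates at most $(nd+1)^k$ coefficients of $g$. Each estimate is unbiased and has variance at most $E[\chi_a(Z)^2]/N=1/N$. By orthonormality,

$$E\|\hat g-g\|^2\le\mathrm{Tail}_k(g)+(nd+1)^k/N. \tag{27}$$

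The second term is at most $\varepsilon/2$. The first is at most $\varepsilon/2$ by Theorem 1 and (7) in case (i), by Theorem 2(ii) in case (ii), and by Theorem 2(i) in case (iii). ■

If $p\le n^{-c}$ and $n\ge18$, then $K\le8\Lambda/c$. The order $k$ in case (i) is then bounded independently of $n$, although the number of targets per experiment may grow like $n^{1-c}$.

### 4.1 Bounds on Causal Effects and a Test of the Model

Let $Z$ be a new assignment from the design. By Theorem 3 and Markov's inequality,

$$\hat g(Z)-\sqrt{\varepsilon/\gamma}\;\le\;g(Z)\;\le\;\hat g(Z)+\sqrt{\varepsilon/\gamma} \tag{28}$$

with probability at least $1-\gamma$ over the data and $Z$. In the knockout design with $p\le1/2$, the chance that $Z$ has already been tried is at most $Ne^{-pn}$.

A guarantee for all assignments is impossible at this cost. Let the $V_i$ be independent fair coins with $D_i=\{0,1\}$, and let $Y$ be an arbitrary function of $V$. The $2^n$ assignments that set every variable then have unrelated effects.

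Theorem 1 also gives a test. Obtain $Z'$ from $Z$ by redrawing each coordinate independently with probability $s$. Since $E[g_A(Z')\mid Z]=(1-s)^{|A|}g_A(Z)$,

$$E\big(g(Z)-g(Z')\big)^2=2\sum_A\big(1-(1-s)^{|A|}\big)\|g_A\|^2\le2sK. \tag{29}$$

Apply $Z$ to two units and $Z'$ to two others. The product $(Y_1-Y_1')(Y_2-Y_2')$ lies in $[-4,4]$ and is unbiased for the left side of (29). Average $m$ independent copies, and reject if the average exceeds $2sK+\tau$.

By Hoeffding's inequality, this tests the hypothesis "some causal model with overlap $\Lambda$ generated the data" at level $e^{-m\tau^2/32}$. It has power at least $1-e^{-m\tau^2/32}$ when (29) fails by $2\tau$. The number of units does not depend on $n$.

### 4.2 Lower Bounds

**Theorem 4** *Fix $0<\delta\le1/10$ and $0<\varepsilon\le1/8$. Consider the knockout design with $p=p(n)\le1/2$ and $pn\to\infty$. For all sufficiently large $n$, the following hold.*

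(i) *Some $\delta$-positive model has $\mathrm{Inf}(g)\ge\dfrac{\ln n}{200\,\delta\ln(1/p)}$.*

(ii) *Suppose that a procedure uses $N$ units and has $E\|\hat g-g\|^2\le\varepsilon$ in every $\delta$-positive model. It may choose assignments adaptively and observe both $V$ and $Y$. Then*

$$N\ge\varepsilon\,n^{\ell/4},\qquad\text{where }\ \ell=\Big\lfloor\frac{\ln(1/(2\varepsilon))}{7\delta}\Big\rfloor. \tag{30}$$

**Proof:** We use a causal version of the tribes construction of [Ben-Or and Linial, 1985]. Let

$$L=\max\Big\{1,\Big\lfloor\frac{\ln n}{2\ln(1/p)}\Big\rfloor\Big\},\qquad\rho=p^L. \tag{31}$$

Then $L\ge\ln n/(4\ln(1/p))$, and so $\rho\le n^{-1/4}$. Also $L/\rho\le\max\{1/p,\sqrt n\ln n\}=o(n)$.

A *block* consists of $L$ consecutive variables and a hidden bit $C$ with $P(C=1)=1-2\delta$. The natural value of the first variable is $C$. A later variable has natural value 1 if $C=1$ and all earlier variables of the block equal 0. Otherwise its natural value is a fresh fair coin. Blocks are independent, and variables outside the blocks are fair coins.

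This model is $\delta$-positive. Consider a variable in a block. If all earlier variables of the block are knocked out, the history carries no information about $C$, and the natural value is 0 with probability at least $\delta$. If one of them is left alone, then either $C=0$ or some earlier variable equals 1, so the natural value is a fresh coin.

Call a block *full* if all its variables are knocked out, which has probability $\rho$. Say that it *fires* if $C=1$ and all its variables equal 0. Firing is a function of $(V,U)$. It occurs exactly when the block is full and $C=1$.

(i) Use $m=\lfloor1/(16\delta\rho)\rfloor\ge1/(32\delta\rho)$ blocks. They fit because $mL=o(n)$. Let $Y$ be $-1$ raised to the number of blocks that fire.

Then $g$ is a product of $m$ independent factors. A factor equals $4\delta-1$ if its block is full and 1 otherwise, so its second moment is at least $1-8\delta\rho$. For each variable $V_i$ in a block,

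$$E[\mathrm{Var}_i\,g]\ge p^{L-1}\cdot p(1-p)(2-4\delta)^2\cdot(1-8\delta\rho m)\ge0.64\,\rho. \tag{32}$$

Summing over the $mL$ variables gives $\mathrm{Inf}(g)\ge L/(50\delta)$, which proves (i).

(ii) Use $\ell$ groups of $m=\lceil1/(\delta\rho)\rceil$ blocks each. These also fit for large $n$. If every group has a firing block, let the *address* $a\in\{1,\ldots,m\}^\ell$ list the first firing block of each group, and set $Y=\sigma(a)$. Otherwise set $Y=0$. Here $\sigma$ is a table of independent uniform signs.

Then $g=\sum_a\sigma(a)\omega_a$, where $\omega_a(z)$ is the probability of address $a$ under $z$. The function $\omega_a$ vanishes unless $\ell$ specified blocks are full, so $\|\omega_a\|^2\le\rho^\ell$.

Each group has a full block with probability at least $1-e^{-1/\delta}\ge1-\delta$. When all groups do, the address formed by their first full blocks has probability $(1-2\delta)^\ell$. Therefore

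$$\sum_a\|\omega_a\|^2\ge\big((1-\delta)(1-2\delta)^2\big)^\ell\ge(1-5\delta)^\ell\ge e^{-7\delta\ell}\ge2\varepsilon. \tag{33}$$

Even if the hidden variables of each unit are disclosed, a unit reveals at most one entry of $\sigma$. Given all the data, the unrevealed entries remain independent uniform signs. They contribute the sum of their $\|\omega_a\|^2$ to the expected error. Averaged over $\sigma$, the error is thus at least $2\varepsilon-N\rho^\ell$. Hence $N\ge\varepsilon\rho^{-\ell}\ge\varepsilon n^{\ell/4}$. ■

Part (i) matches Theorem 1 up to a constant factor, with $\Lambda=1/\delta$. With $p=1/2$ it also shows that strong positivity cannot be replaced by positivity in Theorem 2(i).

Part (ii) matches Theorem 3(ii). For $\delta$ and $\varepsilon$ as in Theorem 4, and knockout designs with $pn\to\infty$ and $pn=o(\sqrt n)$, the number of units needed over all $\delta$-positive models is

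$$n^{\Theta(\log(1/\varepsilon)/\delta)}. \tag{34}$$

### 4.3 The Role of the Inequality Constraints

Let $G$ be the complete graph on $V_1,\ldots,V_n,Y$, with one hidden parent of all the variables. Its equality constraints say that an intervention does not affect the distribution of earlier variables. These constraints do not permit prediction, even when combined with positivity and all inequalities (8) up to a fixed order.

**Proposition 1** *Let $r\ge0$, and let $\sigma$ assign a sign to each subset of $\{V_1,\ldots,V_n\}$. There is a family of interventional distributions on binary $V_i$ and $Y\in\{-1,1\}$ such that*

(i) *it satisfies the equality constraints of $G$ and every inequality (8) of order at most $r$;*

(ii) *all its propensities equal $1/2$;*

(iii) *the mean of $Y$ is $3^{-r}\sigma(T)$ when the set $T$ is targeted.*

**Proof:** In every experiment, let the untargeted $V_i$ be independent fair coins. If $Y$ is untargeted, let it be independent of them with mean $3^{-r}\sigma(T)$. The equality constraints, (ii) and (iii) are immediate.

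Consider (8), and let $s$ and $w\le r$ count the variables $V_i$ in $S$ and in $W$. If $Y\notin S\cup W$, the sum equals $2^{-s-w}$. If $Y\in S$, it is at least

$$2^{-s-1}\big(2^{-w}-3^{-r}(3/2)^w\big)\ge0. \tag{35}$$

If $Y\in W$, pair the terms with and without $Y$. This gives the previous case, with $y$ replaced by $-y$. ■

Now choose $\sigma$ at random and use the knockout design with $p\le1/2$. An experiment reveals at most one sign, even with unlimited data, and each target set has probability at most $e^{-pn}$. After $N$ experiments, the expected squared error is at least $9^{-r}(1-Ne^{-pn})$. Error $9^{-r}/2$ therefore requires at least $e^{pn}/2$ experiments. At $p=n^{-1/2}$, this is $e^{\sqrt n}/2$. For families generated by a causal model with the same propensities, Theorem 3 needs only polynomially many units.

## 5 Conclusion

We have derived a sensitivity inequality for acyclic causal models with hidden variables. Its only assumption on the model is overlap, and it bounds the interactions among interventions without reference to the graph. It turns the principle behind the inequalities of [Kang and Tian, 2006] into a method for predicting untried interventions, on average over a random design. For fixed overlap, accuracy and number of intervention values, the cost is polynomial when $p\le n^{-c}$ and quasi-polynomial when $p$ is constant.

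Two gaps remain. For constant $p$, our polynomial bound requires strong positivity, and we do not know whether overlap suffices. Under overlap alone, the exponent in our upper bound grows like $1/\varepsilon$, while the exponent in the lower bound grows like $\log(1/\varepsilon)$.

## Appendix: Proof of Lemma 3

Throughout, $O$, $B$ and $Y'$ refer to the modified process run on the random assignment $Z$.

For a record $o$ of length $j$ with positive probability, induction on $j$ gives

$$\{O_{\le j}=o\}=\{U\in\mathcal U_o\}\cap\{Z_i\in C_i\text{ for all }i\le j\}. \tag{36}$$

The sets $C_i$ depend only on $o_{\le i}$. If $o_{<i}$ is bad, $C_i$ is the whole range of $Z_i$. Otherwise, $C_i=\{v_i\}$ if $\Delta_i=1$, and $C_i=\{*,v_i\}$ if $\Delta_i=0$.

By (36), the variables $U,Z_1,\ldots,Z_n$ remain independent given $O_{\le j}=o$. For $i\le j$, the variable $Z_i$ then has its design distribution conditioned on $C_i$.

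We claim that every function $h$ of $z_1,\ldots,z_j$ satisfies

$$E\big[E[h(Z)\mid O_{\le j}]^2\big]\le\sum_A\eta^{|A|}\|h_A\|^2. \tag{37}$$

We use induction on $j$. The case $j=0$ is trivial. For $j\ge1$, write

$$h=h^{(0)}+\sum_{a\ge1}h^{(a)}\phi_{ja},$$

where each $h^{(a)}$ depends only on $z_{<j}$. Condition on $O_{<j}=o$, and let $m_a=E[h^{(a)}(Z)\mid O_{<j}=o]$. The function $\psi=\sum_{a\ge1}m_a\phi_{ja}$ has mean zero and variance $\sum_{a\ge1}m_a^2$. By (36),

$$E[h(Z)\mid O_{\le j}]=m_0+E[\psi(Z_j)\mid O_{\le j}]. \tag{38}$$

If $o$ is bad, the last term is zero.

Otherwise, let $q=1-p_j$. Given $o$, the natural value $B_j$ has distribution $\tilde\pi_j(\cdot\mid o)$ and is independent of $Z_j$. For $b\in D_j$, the event $O_j=(b,0)$ therefore has probability $\tilde\pi_j(b\mid o)(q+\mu_j(b))$. On this event, $Z_j$ is either $*$ or $b$, with odds $q:\mu_j(b)$. Hence

$$\begin{aligned}E\big[\mathrm{Var}(\psi(Z_j)\mid O_{\le j})\mid o\big]&\ge\sum_{b\in D_j}\tilde\pi_j(b\mid o)\,\frac{q\,\mu_j(b)}{q+\mu_j(b)}\big(\psi(b)-\psi(*)\big)^2\\&\ge\alpha(1-p)\sum_{b\in D_j}\mu_j(b)\big(\psi(b)-\psi(*)\big)^2\\&\ge(1-\eta)\,\mathrm{Var}\,\psi.\end{aligned} \tag{39}$$

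By the law of total variance, the last term of (38) has conditional mean zero and conditional variance at most $\eta\,\mathrm{Var}\,\psi$. In both cases, then,

$$E\big[E[h(Z)\mid O_{\le j}]^2\mid o\big]\le m_0^2+\eta\sum_{a\ge1}m_a^2. \tag{40}$$

Averaging over $o$ and applying the induction hypothesis to each $h^{(a)}$ proves (37).

Finally, $Y'$ is a function of $(O,U)$, and $Z$ is independent of $U$ given the full record $O$. Let $R$ be the left side of (23), and take $h=\sum_A\eta^{-|A|}g'_A$. By the Cauchy–Schwarz inequality and (37),

$$R=E[Y'h(Z)]=E\big[Y'\,E[h(Z)\mid O]\big]\le\Big(\sum_A\eta^{|A|}\|h_A\|^2\Big)^{1/2}=\sqrt R. \tag{41}$$

Thus $R\le1$. ■

## References

[Acharya *et al.*, 2018] J. Acharya, A. Bhattacharyya, C. Daskalakis, and S. Kandasamy. Learning and testing causal models with interventions. In *NeurIPS*, 2018. arXiv:1805.09697.

[Agarwal *et al.*, 2023] A. Agarwal, A. Agarwal, and S. Vijaykumar. Synthetic combinations: A causal inference framework for combinatorial interventions. In *NeurIPS*, 2023.

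[Ahlswede and Winter, 2002] R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory*, 48, 2002.

[Ben-Or and Linial, 1985] M. Ben-Or and N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. In *FOCS*, 1985.

[Bravo-Hermsdorff *et al.*, 2023] G. Bravo-Hermsdorff, D. S. Watson, J. Yu, J. Zeitler, and R. Silva. Intervention generalization: A view from factor graph models. In *NeurIPS*, 2023. arXiv:2306.04027.

[Kang and Tian, 2006] C. Kang and J. Tian. Inequality constraints in causal models with hidden variables. In *UAI*, 2006. arXiv:1206.6829.

[Kekić *et al.*, 2025] A. Kekić, S. H. Garrido Mejia, and B. Schölkopf. Learning joint interventional effects from single-variable interventions in additive models. arXiv:2506.04945, 2025.

[Lee *et al.*, 2019] S. Lee, J. D. Correa, and E. Bareinboim. General identifiability with arbitrary surrogate experiments. In *UAI*, 2019.

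[Linial *et al.*, 1993] N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 40, 1993.

[Minsker, 2017] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics and Probability Letters*, 127, 2017.

[O'Donnell, 2014] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Pearl, 2000] J. Pearl. *Causality: Models, Reasoning, and Inference*. Cambridge University Press, 2000.

[Richardson and Robins, 2013] T. S. Richardson and J. M. Robins. Single world intervention graphs (SWIGs). Working Paper 128, Center for Statistics and the Social Sciences, University of Washington, 2013.

[Robins, 1986] J. M. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling*, 7, 1986.

[Saengkyongam and Silva, 2020] S. Saengkyongam and R. Silva. Learning joint nonlinear effects from single-variable interventions in the presence of hidden confounders. In *UAI*, 2020. arXiv:2005.11528.

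[Schramm and Steif, 2010] O. Schramm and J. E. Steif. Quantitative noise sensitivity and exceptional times for percolation. *Annals of Mathematics*, 171, 2010.

[Shyamal *et al.*, 2025] D. Shyamal, J. Zhang, and C. Uhler. Probabilistic factorial experimental design for combinatorial interventions. In *ICML*, 2025. arXiv:2506.03363.

[Tian and Pearl, 2002] J. Tian and J. Pearl. A general identification condition for causal effects. In *AAAI*, 2002.

[Tian *et al.*, 2006] J. Tian, C. Kang, and J. Pearl. A characterization of interventional distributions in semi-Markovian causal models. In *AAAI*, 2006.

[Wu and Hamada, 2000] C. F. J. Wu and M. Hamada. *Experiments: Planning, Analysis, and Parameter Design Optimization*. Wiley, 2000.
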